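# The Cost of Hidden State in Measurement-Based Worst-Case Analysis

Claude

*Autonomous unpublished manuscript*

The worst-case execution time (WCET) of a program is a maximum over both program paths and platform states. A measurement-based tool chooses the path, but often can neither set nor observe the state. We determine how many end-to-end measurements such a tool needs. Suppose that the control-flow graph has $m$ edges, that each state assigns non-negative delays to them, and that each state occurs with probability at least $1/k$. Estimating the WCET within a factor $\alpha>1$ then takes

$$m^{(1+o(1))\,\ln k\,/\,\operatorname{arccosh}(2\alpha-1)}$$

tests on the hardest graphs, over a wide range of parameters. The upper bound uses non-adaptive tests, extends to adversarial state sequences, and needs no margin assumption. The lower bound holds for all adaptive testers and matches the leading constant of the exponent. We also give an algorithm whose running time is polynomial in this number of tests. Finally, we prove that finding the exact WCET can require testing a third of all paths, even with only polynomially many states.

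## 1. INTRODUCTION

The running time of an embedded task depends on the path it takes and on the state of the platform it runs on. Timing analysis by measurement avoids building a model of the platform. Its difficulty is that the worst case is one pairing of a path with a state. There are exponentially many paths, and a measurement does not reveal which state produced it.

Seshia and Rakhlin [2012] formulated this problem as a game. In each round the environment assigns weights to the edges of the control-flow graph, the tester runs one path, and only the length of that path is revealed. Their aim was to estimate the WCET without having to run the worst path in the worst state. They proved that polynomially many tests determine the *average* length of every path. They obtained worst-case conclusions by assuming that one path is longest in every state, or at least that the worst path is among the few that are longest on average. Without such an assumption, the largest average can fall short of the WCET by a factor equal to the number of states.

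In this paper, we solve the worst-case problem with no assumption on how the states are related. We require only that each state occurs with probability at least $1/k$. Let $N(m,k,\alpha)$ be the number of tests needed, on graphs with $m$ edges, to produce an upper bound on the WCET that is at most $\alpha$ times too large. Our main result (Corollary 5.6) is

$$N(m,k,\alpha)=m^{(1+o(1))\rho},\qquad \rho=\frac{\ln k}{\operatorname{arccosh}(2\alpha-1)}. \tag{1}$$

A safety margin of 20% thus costs about $m^{1.15\ln k}$ tests, and a small margin $\varepsilon$ costs about $m^{\ln k/(2\sqrt\varepsilon)}$. Read in reverse, (1) gives the safety factor that a budget of $m^r$ tests can justify:

$$\alpha=\cosh^2\Big((1+o(1))\frac{\ln k}{2r}\Big).$$

By comparison, a tester that can set the state finds the exact WCET with $mk$ tests. Our contributions are the following.

- *Worst-case estimation without a margin.* We give a non-adaptive tester that attains (1) and returns a witness path. It allows infeasible paths. It also works against an adaptive adversary, provided that the worst state appears in a given fraction of the rounds (Theorem 4.2).
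- *An efficient algorithm.* When all paths are feasible, an explicit test suite and a semidefinite program give the same estimate in time $(km^{\rho+1})^{O(1)}$ throughout the range of (1). No search over paths is needed (Theorem 4.5).
- *A matching lower bound.* We construct environments with few states in which every path that shares few edges with the worst path has exactly the same distribution of running times. Adaptivity and unlimited computation therefore cannot improve the exponent (Theorem 5.5).
- *Exact analysis is exhaustive.* On a sequence of $L$ if-then-else statements with polynomially many states, finding the exact WCET takes $2^L/3$ tests (Theorem 5.7).

These results concern the model in which the state determines the edge delays. Some restriction of this kind is necessary: path-dependent perturbations as small as a $1/k$ fraction of the WCET make every constant-factor estimate exponentially expensive (Proposition 5.9).

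Section 2 discusses related work, and Section 3 gives the model and an overview. Sections 4 and 5 prove the upper and lower bounds. Section 6 concludes.

## 2. BACKGROUND AND RELATED WORK

### 2.1 Estimating Execution Time

Wilhelm et al. [2008] survey WCET analysis. The work closest to ours is GameTime [Seshia and Rakhlin 2012], whose game we adopt. Bundala and Seshia [2015] reduce its prediction error for a single baseline weight vector with bounded deviations. Neither paper bounds the cost of worst-case estimation over unrelated states.

Probabilistic timing analysis extrapolates from observed times using extreme value theory. Griffin and Burns [2010] examine its assumptions, and Lesage et al. [2015] evaluate its sensitivity to incomplete coverage. Our lower bounds apply to every method that uses only end-to-end times, whatever statistical procedure it applies to them.

### 2.2 Learning Theory

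Bandit algorithms for paths [Awerbuch and Kleinberg 2004; Maiti et al. 2025] have polynomial guarantees for cumulative length, which is linear in the path. Extreme bandits [Carpentier and Valko 2014] target the maximum, but treat the arms as unrelated.

Our observations form a mixture of linear regressions with chosen queries. If arbitrary real queries are allowed, Krishnamurthy et al. [2019] recover a uniform mixture of $k$ vectors exactly from $\tilde O(mk)$ noiseless samples. We show that when queries must be paths, even a constant-factor estimate of the maximum has superpolynomial cost.

Pairing Chebyshev polynomials in an estimator with moment matching in a lower bound is a known strategy; see Wu and Yang [2019]. Here matching moments is not enough, because the tester sees exact values drawn from only $k$ states. The distributions must coincide on almost all paths, and most of our work goes into arranging this. Our semidefinite program uses the moment relaxations of Lasserre [2001], which Hopkins and Li [2018], among others, have applied to mixtures.

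### 2.3 Miscellaneous

Signed arrays whose line sums vanish in several directions are called *ghosts* in discrete tomography. We use their polynomial description [Hajdu and Tijdeman 2001]. Alpers and Larman [2015] show that ghosts of polynomial size exist, but we also need control of their signs and extreme points. Lemma 5.3 uses an elementary substitute for an extremal polynomial of Halász [1983]. The permutations in Lemma 5.1 are those of a one-shelf card shuffler [Diaconis et al. 2013].

## 3. THEORETICAL FORMULATION AND OVERVIEW

### 3.1 Theoretical Formulation

Let $G=(V,E)$ be a directed acyclic graph with source $u$, sink $v$ and $m\ge2$ edges. Parallel edges are allowed, and every vertex lies on a source-sink path. The feasible source-sink paths form a known set $\mathcal P\subseteq\{0,1\}^m$. The dimension $b\le m$ of its span is the number of *basis paths*. Some $b$ coordinates determine any vector in the span, so $|\mathcal P|\le2^b$.

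A *state* is a vector $w\in\mathbb R_{\ge0}^m$. In round $t=1,\dots,\tau$, the environment picks a state $w_t$, the tester picks $x_t\in\mathcal P$, and the tester observes only $\ell_t=w_t^{\mathsf T}x_t$. This is the model without perturbation of Seshia and Rakhlin [2012, Sec. 3.2.2]. We consider two kinds of environment.

- An *adversarial* environment chooses $w_t$ knowing all earlier rounds, but not $x_t$. Its WCET is $W=\max_{t\le\tau}\max_{x\in\mathcal P}w_t^{\mathsf T}x$.
- A *$k$-fair* environment draws $w_t$ independently from an unknown finite list of states, each of probability at least $1/k$. Its WCET $W$ is the maximum of $w^{\mathsf T}x$ over the list and over $\mathcal P$.

DEFINITION 3.1. *An $\alpha$-estimator is a tester that, in every $k$-fair environment, outputs $\hat W$ with $W\le\hat W\le\alpha W$ with probability at least $2/3$. It may be adaptive and randomized. We write $N(m,k,\alpha)$ for the least $\tau$ such that every $(G,\mathcal P)$ with at most $m$ edges has an $\alpha$-estimator using $\tau$ tests.*

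Throughout, $\alpha>1$ and $g=\operatorname{arccosh}(2\alpha-1)$. For an integer $r\ge1$, let $T_r$ be the Chebyshev polynomial and put

$$Q(t)=Q_r(t)=T_r(2t-1)=\sum_{j=0}^r\gamma_jt^j .$$

Then $|Q|\le1$ on $[0,1]$, $Q$ increases on $[1,\infty)$, and $Q(\alpha)=\cosh(rg)$. The roots $t_i$ of $Q$ lie in $(0,1)$, so its coefficients alternate in sign and

$$\sum_j|\gamma_j|\alpha^j=T_r(2\alpha+1)\le(6\alpha)^r. \tag{2}$$

The function $tQ'(t)/Q(t)=\sum_i t/(t-t_i)$ decreases on $[1,\infty)$ from the value $2r^2$. Hence

$$Q(\theta t)\le\theta^{2r^2}Q(t)\qquad\text{for }\theta,t\ge1. \tag{3}$$

### 3.2 Overview of the Approach

Fix a candidate deadline $U$ and average $Q(w^{\mathsf T}x/U)$ over the states. If $U\ge W$, the average is at most 1 on every path. If $U\le W/\alpha$, it is at least $\cosh(rg)/k-1$ on the worst path. The two cases separate when $r$ slightly exceeds $\rho$. The average is a polynomial of degree $r$ in $x$, so roughly $m^r$ tests estimate it on all paths.

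For the lower bound, consider two consecutive if-then-else statements. Let $s_i\in\{0,1\}$ indicate whether the $i$th choice agrees with a secret path, and let $J=s_1+s_2$. Take six equally likely states, with the following running times.

| $(s_1,s_2)$ | $2J$ | $1$ | $1-s_1+s_2$ | $2-2s_2$ | $2-s_1+s_2$ | $3-2s_2$ |
|---|---|---|---|---|---|---|
| $(0,0)$ | 0 | 1 | 1 | 2 | 2 | 3 |
| $(1,0)$ | 2 | 1 | 0 | 2 | 1 | 3 |
| $(0,1)$ | 2 | 1 | 2 | 0 | 3 | 1 |
| $(1,1)$ | **4** | 1 | 1 | 0 | 2 | 1 |

The first three paths have identical distributions, and only the fourth exceeds 3. Two identities produce this example. First, the functions $J$, $1-s_1+s_2$ and $2-2s_2$ always take the values $0,1,2$ in some order. We start with these three and a copy shifted by 1. Second, the multisets $\{J,J+1\}$ and $\{2J,1\}$ agree when $J\le1$, so one pair can be exchanged for the other unnoticed.

We extend the first identity to $L$ choices using only $L+1$ states. We extend the second to $J\le r$ at a cost of essentially $Q_r(\alpha)$, the same quantity that governs the algorithm.

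## 4. ALGORITHM AND THEORETICAL RESULTS

### 4.1 Estimating the Moments of All Paths

Let $\mathcal F$ be the space of functions on $\mathcal P$ given by polynomials of degree at most $r$, and let $D=\dim\mathcal F$. Every path uses exactly one edge out of $u$, so $\mathcal P$ has affine dimension $b-1$ and $D\le\binom{b+r-1}{r}\le b^r$.

Take the distribution $\lambda$ and the basis $\varphi_1,\dots,\varphi_D$ given by the Kiefer–Wolfowitz theorem (Lemma A.1). Put $\kappa(x,y)=\sum_i\varphi_i(x)\varphi_i(y)$. For all $x\in\mathcal P$ and $f\in\mathcal F$,

$$\mathbb E_{y\sim\lambda}[\kappa(x,y)f(y)]=f(x),\qquad \mathbb E_{y\sim\lambda}[\kappa(x,y)^2]\le D,\qquad|\kappa|\le D. \tag{4}$$

---

**Algorithm 1** Worst-case estimation from moments

1. Draw $x_1,\dots,x_\tau$ independently from $\lambda$ and observe $\ell_1,\dots,\ell_\tau$.
2. Set $\hat M_0(x)=1$, and $\hat M_j(x)=\frac1\tau\sum_t\kappa(x,x_t)\ell_t^{\,j}$ for $1\le j\le r$.
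3. For $U>0$, set $\hat F_U(x)=\sum_j\gamma_j\hat M_j(x)U^{-j}$.
4. Let $\hat U$ be the largest $U$ for which some path $\hat x\in\mathcal P$ has $\hat F_U(\hat x)\ge3$.
5. Output $\hat W=\alpha\hat U$ and $\hat x$. If there is no such $U$, output $0$ and any path.

---

The set of $U$ in Step 4 is closed in $(0,\infty)$. It is bounded because $\hat F_U\to\pm1$ as $U\to\infty$. So it has a largest element unless it is empty.

LEMMA 4.1. *Let $0<\eta\le1$, $0<\delta<1$ and $\tau\ge16D\eta^{-2}\ln(2r|\mathcal P|/\delta)$. In any adversarial environment, with probability at least $1-\delta$, for all $x\in\mathcal P$ and $1\le j\le r$,*

$$\Big|\hat M_j(x)-\frac1\tau\sum_t(w_t^{\mathsf T}x)^j\Big|\le\eta W^j .$$

PROOF. Fix $x$ and $j$. The number $W_t=\max_{s\le t}\max_{y\in\mathcal P}w_s^{\mathsf T}y$ is determined before $x_t$ is drawn. Define

$$Z_t=\frac{\kappa(x,x_t)\ell_t^{\,j}-(w_t^{\mathsf T}x)^j}{W_t^{\,j}},$$

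with $Z_t=0$ if $W_t=0$. By (4), the $Z_t$ are martingale differences with $|Z_t|\le2D$ and conditional variance at most $D$. By Freedman's inequality (Lemma A.2), all their partial sums have absolute value at most $\eta\tau/2$, except with probability $2\exp(-\eta^2\tau/(16D))$.

The sequence $W_t^{\,j}$ is non-decreasing and ends at $W^j$. Summation by parts therefore gives $|\sum_tW_t^{\,j}Z_t|\le\eta\tau W^j$. A union bound over $x$ and $j$ completes the proof. □

### 4.2 Worst-Case Analysis

THEOREM 4.2. *Let $0<q\le1$ satisfy $q\,Q_r(\alpha)\ge5$. Run Algorithm 1 in an adversarial environment for*

$$\tau\ge16(6\alpha)^{2r}D\ln(2r|\mathcal P|/\delta)$$

*rounds. With probability at least $1-\delta$, the following holds. If some path has length $W$ in at least $q\tau$ rounds, then $W\le\hat W\le\alpha W$ and $\max_tw_t^{\mathsf T}\hat x\ge W/\alpha$.*

The path in the hypothesis need not be tested in any round.

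PROOF. The case $W=0$ is immediate. Otherwise assume the event of Lemma 4.1 with $\eta=(6\alpha)^{-r}$, and put $F_U(x)=\frac1\tau\sum_tQ(w_t^{\mathsf T}x/U)$. By (2),

$$|\hat F_U(x)-F_U(x)|\le1\qquad\text{for all }x\in\mathcal P\text{ and }U\ge W/\alpha .$$

Let $x^*$ be the path in the hypothesis. Since $Q\ge-1$ on $[0,\infty)$, we have $F_{W/\alpha}(x^*)\ge qQ(\alpha)-1\ge4$. So $\hat F_{W/\alpha}(x^*)\ge3$, and $\hat U\ge W/\alpha$.

The error bound now applies at $\hat U$ and gives $F_{\hat U}(\hat x)\ge2$. Since $Q\le1$ on $[0,1]$, some round has $w_t^{\mathsf T}\hat x>\hat U$. Thus $W/\alpha\le\hat U<\max_tw_t^{\mathsf T}\hat x\le W$. □

COROLLARY 4.3. *Let $r=\lceil\ln(20k)/g\rceil$. Every $(G,\mathcal P)$ has a non-adaptive $\alpha$-estimator using $O\big((36\alpha^2b)^r(b+\ln r)\big)$ tests.*

PROOF. We have $Q(\alpha)\ge10k$. Apply Theorem 4.2 with $q=1/(2k)$ and $\delta=1/6$. By (2), $\tau\ge160k$. By the Chernoff bound, a worst state of the list occurs at least $q\tau$ times, except with probability $e^{-\tau/(8k)}<1/6$. When it does, the two definitions of $W$ agree. □

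### 4.3 An Efficient Algorithm

Algorithm 1 optimizes polynomials over all paths, which may be computationally hard. We now avoid this, at the cost of a constant factor in the exponent. In this subsection all paths are feasible.

Write an edge as $e=(e^-,e^+)$. Whenever $a'$ is reachable from $a$, fix a default path $\langle a,a'\rangle$, which is empty if $a=a'$. Define sets of paths from $u$ to $a$ recursively. Let $\mathcal Y_0(a)=\{\langle u,a\rangle\}$. Let $\mathcal Y_r(a)$ consist of $\langle u,a\rangle$ and the concatenations

$$p\,e\,\langle e^+,a\rangle\qquad\text{and}\qquad p\,\langle e^-,a\rangle,$$

where $a$ is reachable from $e^+$ and $p\in\mathcal Y_{r-1}(e^-)$. By induction, $|\mathcal Y_r(a)|\le(3m)^r$.

LEMMA 4.4. *If a polynomial $f$ of degree at most $r$ satisfies $|f|\le1$ on $\mathcal Y_r(a)$, then $|f|\le(3m)^r$ on all paths from $u$ to $a$.*

PROOF. We use induction on $r$; the case $r=0$ is clear. For a path $p$ from $u$ to $e^-$, put

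$$f_e(p)=f(p\,e\,\langle e^+,a\rangle)-f(p\,\langle e^-,a\rangle).$$

This is a difference of two translates of $f$, so it has degree at most $r-1$. It is bounded by 2 on $\mathcal Y_{r-1}(e^-)$, and hence by $2(3m)^{r-1}$ on all paths to $e^-$. For a path $e_1\cdots e_l$ from $u$ to $a$, telescoping gives

$$f(e_1\cdots e_l)=f(\langle u,a\rangle)+\sum_{i=1}^lf_{e_i}(e_1\cdots e_{i-1}).$$

The right side has absolute value at most $1+2m(3m)^{r-1}\le(3m)^r$. □

THEOREM 4.5. *Suppose that all paths are feasible, and let $r$ be the least odd integer with $Q_r(\alpha)\ge10k$. There is a non-adaptive $\alpha$-estimator using $(km^r)^{O(1)}$ tests whose running time is polynomial in $km^r$ and in the bit length of its input and measurements.*

PROOF. *Tests.* Put $\mathcal Y=\mathcal Y_r(v)$ and $\eta=(3m)^{-r}/(3k)$. The length of a path takes at most $k$ values. By Hoeffding's inequality, $(km^r)^{O(1)}$ runs of each $y\in\mathcal Y$ estimate all these distributions within $\ell_1$-distance $\eta$, with probability at least $2/3$. Assume that this happens.

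Since $\eta<1/k$, every possible length of every $y\in\mathcal Y$ has been seen. Let $\ell_{\max}$ be the largest. The set $\mathcal Y$ covers every edge, so $\ell_{\max}\le W\le m\ell_{\max}$, and we may assume $\ell_{\max}>0$. Put $F_U(x)=\mathbb E\,Q(w^{\mathsf T}x/U)$. For $U\ge\ell_{\max}$ and $y\in\mathcal Y$, the corresponding empirical mean $\bar F_U(y)$ is within $\eta$ of $F_U(y)$.

*A convex program.* Introduce variables $\omega_e$ for the edges and $\phi_a$ for the vertices, and the affine forms

$$h_e=\phi_{e^+}-\phi_{e^-}-\omega_e,\qquad h_0=1-\phi_v+\phi_u .$$

Given $U\ge\ell_{\max}$, we seek a linear functional $\Lambda$ on polynomials of degree at most $r$ in $(\omega,\phi)$, with $\Lambda(1)=1$, such that:

1. $|\Lambda|\le2$ on every monomial;
2. $\Lambda(h\psi^2)\ge-\varepsilon\|\psi\|_2^2$ for each of the forms $h$ and each $\psi$ of degree at most $(r-1)/2$;
3. $|\Lambda(Q(\omega^{\mathsf T}y))-\bar F_U(y)|\le2\eta$ for each $y\in\mathcal Y$.

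Here $\|\psi\|_2$ is the Euclidean norm of the coefficients, and $\varepsilon=m^{-Cr}$ for a large absolute constant $C$.

*Completeness.* Suppose that $U\ge W$. Let $\omega=w/U$ for a random state $w$, and let $\phi_a$ be the longest $\omega$-distance from $u$ to $a$. All variables lie in $[0,1]$ and all forms $h$ are non-negative. So the expectation functional satisfies conditions 1–3 with slack $1$, $\varepsilon$ and $\eta$, respectively. Within the space $\Lambda(1)=1$, the solution set therefore contains a ball of radius $(km^r)^{-O(1)}$.

Condition 2 says that $m+1$ matrices of order $m^{O(r)}$ are positive semidefinite, so the system has an efficient separation oracle. The ellipsoid method [Grötschel et al. 1988] thus finds a solution, within the stated time, whenever $U\ge W$.

*Soundness.* Suppose that a solution exists. Since $r$ is odd, $1-Q(t)=(1-t)S(t)^2$, where

$$S(t)=\sqrt2\,\Big(1+2\sum_{j=1}^{(r-1)/2}Q_j(t)\Big).$$

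This is the Dirichlet kernel identity, under the substitution $2t-1=\cos\vartheta$. For any path $x$ we have $1-\omega^{\mathsf T}x=h_0+\sum_{e\in x}h_e$. Condition 2 and the choice of $C$ give

$$\Lambda(Q(\omega^{\mathsf T}x))\le1+(m+1)\,\varepsilon\,\|S(\omega^{\mathsf T}x)\|_2^2\le2 .$$

The function $x\mapsto F_U(x)-\Lambda(Q(\omega^{\mathsf T}x))$ is a polynomial of degree at most $r$ that is bounded by $3\eta$ on $\mathcal Y$. By Lemma 4.4 it is bounded by 1 on $\mathcal P$. Hence $F_U\le3$ on $\mathcal P$.

Let $\theta=1+1/(4r^2)$, so that $\theta^{2r^2}<2$. By (3), $\theta<\alpha$ and $Q(\alpha/\theta)>5k$. If $U\le\theta W/\alpha$, the worst path would have $F_U>4$. So a solution can exist only when $U>\theta W/\alpha$.

*Search.* Try $U=\ell_{\max}\theta^i$ for $i=0,1,\dots$ until a solution is found. This takes $O(r^2\ln m)$ steps, and the final value satisfies $\theta W/\alpha<U\le\theta W$. Output $\hat W=\alpha U/\theta$. □

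## 5. LOWER BOUNDS

Let $G_{L,K}$ consist of $L$ consecutive layers of $K$ parallel edges, with all paths feasible. It is the graph of $L$ consecutive $K$-way switch statements. Drawing each switch as a cascade of two-way branches changes $m=LK$ by only a constant factor.

Fix a secret path $x^*$. For a path $x$, let $s_i=1$ if $x$ and $x^*$ agree in layer $i$, and $s_i=0$ otherwise. Put $J=\sum_is_i$.

Any affine function $f(s)=c+\sum_id_is_i$ that is non-negative on $\{0,1\}^L$ is the running time of a state. To see this, give the secret edge of layer $i$ the weight $\max(d_i,0)$ and the other edges of that layer the weight $\max(-d_i,0)$. Then add $\min_sf(s)$ to every edge of the first layer. We specify states by such functions.

### 5.1 Hiding a Path

LEMMA 5.1. *Define the affine functions*

$$p_0(s)=J,\qquad p_a(s)=a(1-s_a)+\sum_{i>a}s_i\quad(1\le a\le L).$$

*For every $s\in\{0,1\}^L$, the values $p_0(s),\dots,p_L(s)$ are a permutation of $0,\dots,L$.*

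PROOF. We use induction on $L$, starting from $L=0$. If $s_L=0$, the first $L$ functions keep the values $0,\dots,L-1$, and $p_L=L$. If $s_L=1$, each of them increases by 1, and $p_L=0$. □

A *ghost of order $r$* is a real Laurent polynomial $\Gamma(z,y)=\sum\Gamma_{c,d}\,z^cy^d$ such that

$$\Gamma(z,z^j)=0\qquad\text{for }j=0,\dots,r.$$

We call $c$ the *column* and $d$ the *row* of a term, and write $\|\Gamma\|_1=\sum|\Gamma_{c,d}|$. Ghosts of order $r$ are closed under linear combinations and under multiplication by monomials. The term $z^cy^d$ stands for the state $c+dJ$. A ghost is then a signed combination of states that cancels on every path with $J\le r$.

LEMMA 5.2. *Let $\Gamma\ne0$ be a ghost of order $r<L$ with support $\Sigma\subset\mathbb Z_{\ge0}^2$. Suppose that every non-zero coefficient in a row $d>n_0$ is at least 1, and let $\Sigma_0$ be the part of $\Sigma$ in rows $d\le n_0$. Put*

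$$A=\max_{(c,d)\in\Sigma}(c+Ld),\qquad B=\max_{(c,d)\in\Sigma_0}(c+Ld).$$

*If $A>\alpha B$ and $k\ge(L+1)(|\Sigma|+\|\Gamma\|_1)$, then every $\alpha$-estimator on $G_{L,K}$ uses at least*

$$\frac13\,K^{r+1}\Big/\binom L{r+1}$$

*tests. If $k$ and the coefficients of $\Gamma$ are integers, this holds even for environments that are uniform on a list of $k$ states, with repetitions allowed.*

PROOF. For each $(c,d)\in\Sigma_0$, give mass $1+|\Gamma_{c,d}|$ to each of the states $c+d\,p_a$, $0\le a\le L$. Then, for each $(c,d)\in\Sigma$, add $\Gamma_{c,d}$ to the mass of the state $c+d\,p_0=c+dJ$. Every state used now has mass at least 1. Since $\Gamma(1,1)=0$, the total mass is at most $k$. Normalizing gives a $k$-fair environment $\mathcal E(x^*)$ whose WCET is at least $A$.

By Lemma 5.1, the unnormalized generating function of the running time of a path is

$$\Gamma(z,z^J)+\sum_{(c,d)\in\Sigma_0}(1+|\Gamma_{c,d}|)\sum_{i=0}^Lz^{c+di}.$$

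The first term vanishes when $J\le r$. So all such paths have the same distribution $\nu$, which is supported in $[0,B]$ and does not depend on $x^*$.

Let $\mathcal E_0$ be obtained by replacing each state $f$ with the constant $f(0)$. It is $k$-fair, every path has distribution $\nu$, and its WCET is at most $B$.

An $\alpha$-estimator outputs $\hat W\ge A$ with probability at most $1/3$ in $\mathcal E_0$, and with probability at least $2/3$ in $\mathcal E(x^*)$. Its two runs can be coupled to coincide until it tests a path with $J>r$. For every $x^*$, the run in $\mathcal E_0$ must therefore test such a path with probability at least $1/3$.

That run does not depend on $x^*$. For uniformly random $x^*$, any given path has $J>r$ with probability at most $\binom L{r+1}K^{-(r+1)}$. A union bound over the tests proves the first claim.

For the second claim, the masses are integers. In both environments, repeat each state according to its mass and fill the list with zero states. □

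### 5.2 Two Families of Ghosts

From now on $R=r+1\ge2$. The first ghost has a single term in its top row and polynomially bounded norm.

LEMMA 5.3. *There is a ghost $H$ of order $r$ with constant term 1, whose other terms are multiples of $z^cy^{-d}$ with $1\le d\le R^3$ and $0\le c\le rd$. It has at most $2R^7$ terms, and $\|H\|_1\le3R^4$.*

PROOF. Let $\beta=e^{-1/R}$ and

$$P(t)=(1-t)\sum_{i=0}^{R^2-1}(\beta t)^i,\qquad H(z,y)=\prod_{j=0}^rP(z^j/y).$$

Since $P(1)=0$, $P(0)=1$ and $\deg P=R^2$, the product is a ghost with the stated support. It has at most $(R^3+1)(rR^3+1)\le2R^7$ terms.

For $|t|=1$ we have $|1-\beta t|^2=(1-\beta)^2+\beta|1-t|^2$. Summing the geometric series gives $|P(t)|\le\beta^{-1/2}(1+e^{-R})$. So $|H|\le\exp(1/2+Re^{-R})<3$ when $|z|=|y|=1$. By Parseval's identity and the Cauchy–Schwarz inequality, $\|H\|_1\le3\sqrt{2R^7}\le3R^4$. □

The second ghost has a wide gap below its top row. Its norm is, up to a constant, the cost of extrapolating a polynomial across that gap.

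LEMMA 5.4. *Let $n_0=2R^3$, and let $n_0<d\le n$ be integers. There is a ghost $\Phi_d$ of order $r$ such that:*

1. *its columns lie in $[0,R^2n]$ and its rows lie in $[0,n_0]\cup\{d\}$;*
2. *the coefficients in row $d$ are non-negative and sum to 1;*
3. *$\|\Phi_d\|_1\le1+2Q_r(n/n_0)$.*

PROOF. Let $\xi_i=n_0\sin^2(i\pi/(2r))$ for $0\le i\le r$. Consecutive points are at least $n_0\sin^2(\pi/(2r))\ge n_0/r^2\ge2r$ apart. Put $d_i=\lceil\xi_i\rceil$ and $d_R=d$, so that $0=d_0<\dots<d_r=n_0<d_R$.

Consider the square matrix whose $i$th row, for $0\le i\le R$, is

$$(1,\ z^{d_i},\ z^{2d_i},\ \dots,\ z^{rd_i},\ y^{d_i}).$$

Setting $y=z^j$ with $0\le j\le r$ makes two of its columns equal, so its determinant is a ghost. Expand along the last column, evaluate the Vandermonde minors, and divide by $(z-1)^{\binom R2}$. The result is the ghost

$$\sum_{i=0}^R(-1)^{R-i}\,y^{d_i}\prod_{\substack{a<a'\\a,a'\ne i}}\big(z^{d_a}+z^{d_a+1}+\dots+z^{d_{a'}-1}\big).$$

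The coefficients in row $d_i$ all have the same sign. Their absolute values sum to $\Delta_i=\prod(d_{a'}-d_a)$, where the product is over the same pairs. Define $\Phi_d$ by dividing this ghost by $\Delta_R$. Properties 1 and 2 follow, and

$$\|\Phi_d\|_1-1=\sum_{i=0}^r\frac{\Delta_i}{\Delta_R}=\sum_{i=0}^r\ \prod_{\substack{a\le r\\a\ne i}}\frac{d-d_a}{|d_i-d_a|}.$$

We have $d-d_a\le n-\xi_a$ and $|d_i-d_a|\ge(1-\frac1{2r})|\xi_i-\xi_a|$. Since $(1-\frac1{2r})^r\ge\frac12$, the last sum is at most

$$2\sum_{i=0}^r\prod_{a\ne i}\frac{n-\xi_a}{|\xi_i-\xi_a|}=2\,Q(n/n_0).$$

The equality is Lagrange interpolation of $Q(t/n_0)$ at the points $\xi_i$, where this polynomial takes the values $(-1)^{r-i}$. □

### 5.3 The Matching Lower Bound

The top row of $\Phi_d$ can contain very small coefficients, which would give very rare states. We use $H$ to raise them without losing the sharp norm bound.

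THEOREM 5.5. *There is an absolute constant $C_0\ge1$ such that, for all $r\ge1$, $\alpha>1$ and $k\ge C_0\,\alpha^5R^{23}Q_r(\alpha)$,*

$$N(m,k,\alpha)\ge\frac13\Big(\frac m{C_0\,\alpha^4R^{16}}\Big)^{r+1}.$$

PROOF. Set

$$n_0=2R^3,\qquad n=\lfloor\alpha(n_0+1)\rfloor+1,\qquad h=R^2n,\qquad L=4hn.$$

Then $n/n_0\le\alpha(1+R^{-3})$, $n\le3\alpha R^3$ and $r<L\le36\alpha^2R^8$. By (3), $Q(n/n_0)\le e^{2r^2/R^3}Q(\alpha)\le\frac32Q(\alpha)$. So $\|\Phi_d\|_1\le4Q(\alpha)$ for $n_0<d\le n$. The columns of $H$ and of each $\Phi_d$ lie in $[0,h]$.

Put $a_d=2h(n-d)$, and define the ghosts

$$\Gamma_1=\sum_{d=n_0+1}^n\ \sum_{c=-a_d}^{a_d}z^c\,\Phi_d,\qquad \Gamma_2=\sum_{d=n_0+1}^n\ \sum_{c=-a_d}^{a_d+h}z^cy^dH .$$

Fix a row $d$ with $n_0<d\le n$, and let $I_d=[-a_d,a_d+h]$.

- Only $\Phi_d$ contributes to this row of $\Gamma_1$. The row is non-negative, vanishes outside $I_d$, and equals 1 in columns $h-a_d\le c\le a_d$.
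- The constant term of $H$ contributes to this row of $\Gamma_2$ exactly 1 in each column of $I_d$.
- The other terms of $H$ contribute only from summands of $\Gamma_2$ with a larger row index, so only if $d<n$. These contributions lie in columns $[-a_{d+1},a_{d+1}+2h]=[2h-a_d,a_d]$. Each term of $H$ reaches a given position at most once, so their total at any position is at least $-\|H\|_1$.

It follows that row $d$ of $\|H\|_1\Gamma_1+\Gamma_2$ is at least 1 on $I_d$ and zero elsewhere.

Let $\Gamma=z^{2hn}(\|H\|_1\Gamma_1+\Gamma_2)$. Its columns lie in $[0,L]$, its rows lie in $[0,n]$, and row $n$ is non-zero. In the notation of Lemma 5.2,

$$A\ge Ln>\alpha L(n_0+1)\ge\alpha B .$$

Moreover, $|\Sigma|\le(L+1)(n+1)$ and $\|\Gamma\|_1\le n(L+1)\|H\|_1(1+4Q(\alpha))$. Hence

$$(L+1)(|\Sigma|+\|\Gamma\|_1)=O\big(L^2nR^4Q(\alpha)\big)=O\big(\alpha^5R^{23}Q(\alpha)\big),$$

which is at most $k$ when $C_0$ is large enough.

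If $m\ge2L^2$, apply Lemma 5.2 with $K=\lfloor m/L\rfloor$. It gives at least $\frac13(K/L)^{r+1}\ge\frac13\big(m/(2L^2)\big)^{r+1}$ tests. For smaller $m$ the last bound is trivial. Since $L^2=O(\alpha^4R^{16})$, the theorem follows. □

We can now state the main result precisely.

COROLLARY 5.6. *Let $m,k\to\infty$, let $\alpha>1$ be allowed to vary with them, and put $\rho=\ln k/\operatorname{arccosh}(2\alpha-1)$. If*

$$\ln\big(2\alpha(1+\rho)\big)=o\big(\ln\min(m,k)\big),$$

*then $N(m,k,\alpha)=m^{(1+o(1))\rho}$.*

For fixed $\alpha$, the condition only requires $\ln k=m^{o(1)}$. For $k=m$, it covers all $1+m^{-o(1)}\le\alpha\le m^{o(1)}$.

PROOF. Write $\Delta=\ln(2\alpha(1+\rho))$. Since $g\le\ln(4\alpha)\le2\Delta$, we have $\rho\to\infty$. In Corollary 4.3, $r=(1+o(1))\rho$ and $\ln N\le(r+1)\ln m+O(r\Delta)$.

For the lower bound, take

$$r=\Big\lfloor\frac{\ln k-\ln\big(C_0\alpha^5(1+\rho)^{23}\big)}g\Big\rfloor=(1-o(1))\rho .$$

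Since $r\le\rho$ and $Q(\alpha)\le e^{rg}$, Theorem 5.5 applies. It gives $\ln N\ge(r+1)(\ln m-O(\Delta))$. Finally, $\Delta=o(\ln m)$. □

### 5.4 Exact Estimation, Equal Probabilities, and Perturbation

THEOREM 5.7. *Let $L\ge2$ and $k\ge5L^8$. On $G_{L,2}$, which has $2^L$ paths, every $(1+L^{-4})$-estimator uses at least $2^L/3$ tests.*

PROOF. Take $r=L-1$, $n=L^3$, $n_0=n-1$ and $\Gamma=y^nH$. Row $n$ consists of the single term $y^n$, so $A\ge L^4$. Every other term lies at a position $(c,n-d)$ with $d\ge1$ and $c\le(L-1)d$. So $B\le L^4-1$, and $A>(1+L^{-4})B$. Since $(L+1)(2L^7+3L^4)\le5L^8$, Lemma 5.2 applies with $K=2$. □

The superpolynomial cost does not depend on the states having different probabilities.

PROPOSITION 5.8. *Fix $\alpha>1$, and let $k$ be a large integer and $m\ge(\ln k)^9$. Then $m^{\Omega(\ln k)}$ tests are necessary even if the environment is known to be uniform on a list of $k$ states.*

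PROOF. Take $n_0=r$, $n=\lfloor\alpha R\rfloor+1$ and $L=rn$. Lagrange interpolation at $1,z,\dots,z^r$ shows that $\Gamma=y^n-\sum_{i=0}^r\lambda_i(z)y^i$ is a ghost of order $r$, where

$$\lambda_i(z)=\prod_{\substack{0\le a\le r\\a\ne i}}\frac{z^n-z^a}{z^i-z^a}=(-1)^{r-i}z^{\binom{r-i+1}2}\binom ni_{\!z}\binom{n-i-1}{r-i}_{\!z}.$$

The Gaussian binomial coefficients on the right are polynomials with non-negative integer coefficients. So $\Gamma$ has integer coefficients, its columns lie in $[0,L]$, and evaluation at $z=1$ gives $\|\Gamma\|_1\le1+2^r\binom nr=e^{O(r)}$.

Also $A\ge Ln>\alpha LR\ge\alpha B$. Lemma 5.2 therefore applies with some $r=\Theta(\ln k)$ and $K=\lfloor m/L\rfloor$. Since $L=O(\ln^2k)$, we have $K/L\ge\sqrt m$ for large $k$. □

Lastly, suppose that the environment may perturb each observation after seeing the path, as in the general model of Seshia and Rakhlin.

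PROPOSITION 5.9. *Let $k\ge2$ be an integer and $K=\lceil4e\alpha\rceil$. If each observation may be changed by at most $W/k$, then every $\alpha$-estimator on $G_{L,K}$ uses at least $2^{L/(2\alpha)}/3$ tests.*

PROOF. Take $k$ equally likely states: the constants $1,\dots,k-1$ and one further state $f$. Compare $f=0$, for which $W=k-1$, with $f=2\alpha kJ/L$, for which $W=2\alpha k$. No output is valid for both.

If $J\le L/(2\alpha)$, then in both cases $f\in[0,k]$, so the $i$th smallest of the $k$ running times lies in $[i-1,i]$. The environment reports it as $i-\frac12$, a change of at most $\frac12\le W/k$. The two environments then look identical on such paths.

For uniformly random $x^*$, a given path has $J\ge j=\lceil L/(2\alpha)\rceil$ with probability at most $(eL/(jK))^j\le2^{-j}$. The coupling argument of Lemma 5.2 completes the proof. □

## 6. CONCLUSIONS

The worst case over paths and hidden states can be estimated to any fixed accuracy from end-to-end measurements, with no margin assumption. The cost is quasi-polynomial, with exponent asymptotic to $\ln k/\operatorname{arccosh}(2\alpha-1)$. Non-adaptive tests and low moments attain this exponent, and no other use of the measurements improves it. A tool that needs a polynomial guarantee must have more access to the platform, or must assume more about the platform or the program.

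Our lower bounds concern particular graphs and constructed environments, and real platforms may be easier. The sharp constant is proved for $k$-fair environments; for exactly equal probabilities we have determined the exponent only up to a factor depending on $\alpha$. The efficient algorithm loses a constant factor in the exponent and returns no witness path. Closing these two gaps, and finding the largest perturbation that still permits a quasi-polynomial tester, remain open.

## REFERENCES

ALPERS, A. AND LARMAN, D. G. 2015. The smallest sets of points not determined by their X-rays. *Bull. London Math. Soc. 47*. arXiv:1406.0781.

AWERBUCH, B. AND KLEINBERG, R. D. 2004. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. In *STOC*.

BUNDALA, D. AND SESHIA, S. A. 2015. On systematic testing for execution-time analysis. arXiv:1506.05893.

CARPENTIER, A. AND VALKO, M. 2014. Extreme bandits. In *NIPS*.

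DIACONIS, P., FULMAN, J., AND HOLMES, S. 2013. Analysis of casino shelf shuffling machines. *Ann. Appl. Probab. 23*.

FREEDMAN, D. A. 1975. On tail probabilities for martingales. *Ann. Probab. 3*.

GRIFFIN, D. AND BURNS, A. 2010. Realism in statistical analysis of worst case execution times. In *Workshop on WCET Analysis*.

GRÖTSCHEL, M., LOVÁSZ, L., AND SCHRIJVER, A. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.

HAJDU, L. AND TIJDEMAN, R. 2001. Algebraic aspects of discrete tomography. *J. Reine Angew. Math. 534*.

HALÁSZ, G. 1983. On the first and second main theorem in Turán's theory of power sums. In *Studies in Pure Mathematics*. Birkhäuser.

HOPKINS, S. B. AND LI, J. 2018. Mixture models, robustness, and sum of squares proofs. In *STOC*.

KIEFER, J. AND WOLFOWITZ, J. 1960. The equivalence of two extremum problems. *Canad. J. Math. 12*.

KRISHNAMURTHY, A., MAZUMDAR, A., MCGREGOR, A., AND PAL, S. 2019. Sample complexity of learning mixtures of sparse linear regressions. arXiv:1910.14106.

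LASSERRE, J. B. 2001. Global optimization with polynomials and the problem of moments. *SIAM J. Optim. 11*.

LESAGE, B., GRIFFIN, D., SOBOCZENSKI, F., BATE, I., AND DAVIS, R. I. 2015. A framework for the evaluation of measurement-based timing analyses. In *RTNS*.

MAITI, A., FAN, Z., JAMIESON, K., RATLIFF, L. J., AND FARINA, G. 2025. Efficient near-optimal algorithm for online shortest paths in directed acyclic graphs with bandit feedback against adaptive adversaries. arXiv:2504.00461.

SESHIA, S. A. AND RAKHLIN, A. 2012. Quantitative analysis of systems using game-theoretic learning. *ACM Trans. Embed. Comput. Syst. 11*, S2.

WILHELM, R. ET AL. 2008. The worst-case execution-time problem: overview of methods and survey of tools. *ACM Trans. Embed. Comput. Syst. 7*, 3.

WU, Y. AND YANG, P. 2019. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist. 47*.

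## A. TWO STANDARD RESULTS

LEMMA A.1 [Kiefer and Wolfowitz 1960]. *Let $\mathcal F$ be a $D$-dimensional space of real functions on a finite set $\mathcal P$. There are a probability distribution $\lambda$ on $\mathcal P$ and a basis $\varphi_1,\dots,\varphi_D$ of $\mathcal F$, orthonormal in $L^2(\lambda)$, such that $\sum_i\varphi_i(x)^2\le D$ for every $x\in\mathcal P$.*

LEMMA A.2 [Freedman 1975]. *Let $Z_1,\dots,Z_\tau$ be martingale differences with $|Z_t|\le c$ and conditional variances at most $\sigma^2$. For every $a>0$,*

$$\Pr\Big(\max_{s\le\tau}\Big|\sum_{t\le s}Z_t\Big|\ge a\Big)\le2\exp\Big(-\frac{a^2}{2(ca+\tau\sigma^2)}\Big).$$
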